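# ViewRound: Rounding Min-Max Kernel *k*-means for *m* Doubly Stochastic Kernels with a log log *m* Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-max multiple kernel $k$-means optimizes a relaxed partition matrix, while its users need clusters. We prove that, for doubly stochastic kernels combined with linear weights, the min-max value certifies one partition into exactly $k$ clusters that is good under every kernel. With $m$ kernels, $n$ samples and relaxed alignment deficit $\Lambda$, the clusters have average conductance

$$O\Big(\big[(\log k\cdot\log\log m+k^{-1}\log n)\,\Lambda\big]^{1/3}\Big)$$

under each kernel. The sample size drops out when $k\ge\log n$, and for every $k$ if the relaxation is constrained to be balanced. The rounding never reads the kernels. We show that the exponent $1/3$ and the term $k^{-1}\log n$ are optimal. When $m$ is large in terms of $k$, the term $\log k\cdot\log\log m$ is optimal up to a factor $\log\log k$.

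## 1 Introduction

Multiple kernel clustering seeks one partition of a data set described by several kernel matrices, often one per view. Multiple kernel $k$-means (Huang et al., 2012) learns kernel weights together with a relaxed partition matrix. SimpleMKKM (Liu et al., 2020) sets these two variables against each other: the partition matrix maximizes kernel alignment and the weights minimize it. The hope is that a clustering which survives the least favourable weights reflects structure shared by all views.

Several lines of theory bear on this hope. Liu et al. (2020) bound the generalization error of the learned centroids. Liang et al. (2023) study the consistency of kernel weights. Lin et al. (2026) prove exact recovery for multi-kernel spectral clustering under eigengap and balance assumptions. Tantipongpipat et al. (2019) round a related max-min relaxation to a subspace.

These results leave a basic question open. *If every mixture of the kernels has a good relaxed solution, is there one actual partition that is good for all of them?* The minimax theorem supplies a common fractional solution, and standard randomized rounding then serves each kernel in expectation. The difficulty is to serve the worst kernel. Passing through the average kernel can lose a factor $m$. A single Gaussian projection can already inflate the energy of the worst kernel by $\log m$.

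In this paper we answer the question for doubly stochastic kernels, with no eigengap assumption and no data model. Our procedure, ViewRound, turns any relaxed solution into exactly $k$ clusters. It pays only a factor $\log b$, under a cube root, to make the failure probability for any given kernel as small as $e^{-b}$. The main idea is a dichotomy. If the embedded data are concentrated around few points, they can be mapped to dimension $O(\log b)$ without stretching any distance. If they are diffuse, each cluster can be assembled from many small independent pieces, and its boundary then concentrates. Our lower bounds show that, for fixed $k$ and balanced relaxations, the worst-case loss has order exactly $\log\log m$.

## 2 Related Work

This section recalls the min-max objective and the closest rounding results.

### 2.1 SimpleMKKM

Let $\Delta$ be the probability simplex in $\mathbb R^m$. SimpleMKKM solves

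$$\min_{\gamma\in\Delta}\ \max_{H^\top H=I_k}\ \mathrm{Tr}\Big(\sum_p\gamma_p^2K_p\,HH^\top\Big).\tag{1}$$

Our rounding theorem applies to its output $HH^\top$, and to the output of any other method. Our certificate for the worst kernel uses (1) with linear weights. Section 3.1 shows why this change is needed.

### 2.2 Cheeger Inequalities and Reweighting

Consider one graph with $k$-th normalized Laplacian eigenvalue $\lambda_k$. Lee et al. (2014) and Louis et al. (2012) find $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$, and Li (2026) obtains exactly $k$ such sets. Applied to the average kernel, Li's theorem gives the bound $O(m\sqrt{k\Lambda\log k})$ for our problem.

Coifman et al. (2021) prove a minimax theorem for a function that is smooth on several graphs. Olesker-Taylor and Zanetti (2022) and Kwok et al. (2022) treat one particular family of kernels, namely all reversible chains supported on a given graph. The latter bound $k$-way vertex expansion by $O(k^{9/2}\log k\sqrt{\lambda_k^*\log d})$, where $\lambda_k^*$ is the best reweighted eigenvalue and $d$ the maximum degree. We allow arbitrary families, for which the square root must become a cube root.

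We borrow several tools. The use of isotropy to limit the mass of a ball, and the grouping of pieces into clusters, follow Lee et al. (2014). Rounding by Gaussian caps appears in Charikar et al. (2006). Combining dimension reduction with Kirszbraun's theorem is the method of Johnson and Lindenstrauss (1984). High-dimensional isoperimetry also underlies the lower bound of Kwok et al. (2022).

## 3 ViewRound: One Partition for All Kernels

We state the guarantees first. We then develop two tools, a threshold rule and a splitting lemma, and combine them into the algorithm.

### 3.1 Formulation

Let $V=\{1,\dots,n\}$ and $2\le k\le n$. From now on, a **kernel** is a symmetric nonnegative matrix with unit row sums. A symmetric nonnegative affinity matrix takes this form after dividing by its largest row sum and filling the diagonal. The upper bounds do not need positive semidefiniteness.

Logarithms are natural, and $\ell(t)=\log(2+\log t)$ is our version of $\log\log t$. The symbols $c$, $C$ and $\lesssim$ refer to absolute constants.

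The relaxed partition matrices form the set

$$\mathcal F_k=\{X:\ 0\preceq X\preceq I,\ \mathrm{Tr}X=k\},$$

which is the convex hull of the matrices $HH^\top$. The **alignment deficit** of $X$ is $\varepsilon_K(X)=1-\mathrm{Tr}(KX)/k$.

A partition $\pi$ into nonempty clusters $S_1,\dots,S_k$ corresponds to $X_\pi=\sum_i\mathbf 1_{S_i}\mathbf 1_{S_i}^\top/|S_i|$. Its deficit is its average conductance:

$$\varepsilon_K(\pi)=\frac1k\sum_i\phi_K(S_i),\qquad \phi_K(S)=\frac{\mathrm{cut}_K(S)}{|S|},\qquad \mathrm{cut}_K(S)=\sum_{u\in S,\,v\notin S}K_{uv}.$$

The quantity of interest is

$$\Phi=\min_\pi\max_p\varepsilon_{K_p}(\pi).$$

By the minimax theorem, the linear-weight version of (1) computes its relaxation

$$\Lambda=1-\frac1k\min_{w\in\Delta}\max_{H^\top H=I_k}\mathrm{Tr}\Big(\sum_pw_pK_pHH^\top\Big)=\min_{X\in\mathcal F_k}\max_p\varepsilon_{K_p}(X).\tag{2}$$

For $\mu\ge1$, call $X$ **$\mu$-balanced** if $X_{uu}\le\mu k/n$ for all $u$. For $X_\pi$, this says that every cluster has at least $n/(\mu k)$ points. Let $\Lambda_\mu$ be the last minimum in (2), restricted to $\mu$-balanced $X$. It is the value of a semidefinite program, and it is at most the worst deficit of any $\mu$-balanced partition. Note that $\Lambda=\Lambda_{n/k}$.

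**Theorem 1.** *Let $X\in\mathcal F_k$ be $\mu$-balanced, let $b\ge2$, and put*

$$\Gamma=\log k\cdot\log b+\frac{\log\mu}{k}.$$

*There is a random partition $\pi$ into exactly $k$ nonempty clusters, whose law depends only on $X$ and $b$, such that for every kernel $K$,*

$$\Pr\Big[\varepsilon_K(\pi)>C\big(\Gamma\,\varepsilon_K(X)\big)^{1/3}\Big]\le e^{-b}.$$

The proof occupies Sections 3.2–3.4. The theorem has the following consequences.

**Theorem 2.** *For any kernels $K_1,\dots,K_m$ and any $\mu\ge1$,*

$$\Lambda\le\Phi\le C\Big[\Big(\ell(m)\log k+\frac{\log n}{k}\Big)\Lambda\Big]^{1/3},\qquad 
\Phi\le C\Big[\Big(\ell(m)\log k+\frac{\log\mu}{k}\Big)\Lambda_\mu\Big]^{1/3}.$$

*Moreover, for each $X\in\mathcal F_k$ there is one partition $\pi$ with $\varepsilon_K(\pi)\le C(\log k\log n\cdot\varepsilon_K(X))^{1/3}$ for all kernels $K$ simultaneously.*

*Proof.* We have $\Lambda\le\Phi$ because $X_\pi\in\mathcal F_k$. For the two upper bounds, apply Theorem 1 to an optimal $X$ with $b=2+\log m$. By a union bound, it succeeds for all $m$ kernels with probability at least $1-e^{-2}$.

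For the last claim, do the same for the at most $n!$ kernels $(P+P^\top)/2$, where $P$ is a permutation matrix. By Birkhoff's theorem, every kernel is a convex combination of these. Deficits are affine in $K$ and the cube root is concave, so the bound passes to convex combinations. ∎

**Why linear weights.** Take $V=\{\pm1\}^2$, $k=2$, $m\ge3$ and $\eta=3/(m+3)$. Every kernel flips the first coordinate with probability $\eta$. The first $m-1$ kernels keep the second coordinate, and the last one resamples it independently. Splitting by the first coordinate gives $\Phi\le\eta$.

The objective of (1) is at least $2\sum_{p<m}\gamma_p^2+\gamma_m^2$, whose unique minimizer is $\gamma\propto(1,\dots,1,2)$. At that point the two coordinate functions have eigenvalues proportional to $m-3$ and $m-1$, so the lower bound is attained. Thus (1) splits by the second coordinate, and has deficit $1/2$ in the last view. The average kernel makes the same choice.

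### 3.2 Choosing Thresholds Without the Kernel

For $f:V\to\mathbb R$, let $E_K(f)=\sum_{u<v}K_{uv}(f(u)-f(v))^2$.

**Lemma 1.** *Let $f:V\to[0,1]$. There are sets $S$ and $S'$, each containing $\{f=1\}$ and contained in $\{f>0\}$, such that for every symmetric nonnegative $K$ with row sums at most one:*

*(a) $\mathrm{cut}_K(S)\le3\,|\{f>0\}|^{2/3}E_K(f)^{1/3}$;*

*(b) $\phi_K(S')\le7\big(E_K(f)/|\{f=1\}|\big)^{1/3}$, provided $\{f=1\}\neq\emptyset$.*

*Proof.* Put $N(t)=|\{f\ge t\}|$ and $E=E_K(f)$. For $0<h<t$,

$$\mathrm{cut}_K(\{f\ge t\})\le N(t-h)-N(t)+E/h^2.\tag{3}$$

Indeed, each point with $t-h\le f<t$ contributes at most one. Across every other cut pair, $f$ changes by more than $h$.

(a) We may assume $N=|\{f>0\}|>0$. Choose $t\in(0,1]$ maximizing $N(t)+2Nt$, and let $S=\{f\ge t\}$. Comparison with $t=1$ gives $t\ge1/2$. For $h<1/2$, maximality and (3) give $\mathrm{cut}_K(S)\le2Nh+E/h^2$. For $h\ge1/2$ this bound is trivial. Take $h=(E/N)^{1/3}$.

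(b) Choose $t\in(0,1]$ maximizing $t^2N(t)$, and let $S'=\{f\ge t\}$. For $0<\delta\le1$ we have $N(t/(1+\delta))\le(1+3\delta)N(t)$. Since $t^2N(t)\ge N(1)$, inequality (3) gives

$$\phi_K(S')\le3\delta+\frac{4E}{\delta^2N(1)}.$$

This is trivial for $\delta>1$. Take $\delta=(E/N(1))^{1/3}$.

If $E=0$, let $h$ or $\delta$ tend to zero. ∎

Let $x_u$ be the $u$-th column of $X^{1/2}$. Then

$$\sum_ux_ux_u^\top\preceq I,\qquad\sum_u|x_u|^2=k.$$

For the rest of Section 3, the distance between samples $u$ and $v$ is $|x_u-x_v|$. Define the additive set function

$$D_K(A)=\sum_{u\in A}\sum_{v\in V}K_{uv}|x_u-x_v|^2,\qquad\text{so that } D_K(V)=2k\,\varepsilon_K(X).$$

For nonempty $A$ and $r>0$, let $A^r=\{u:\mathrm{dist}(u,A)<r\}$. The function $f_{A,r}=(1-\mathrm{dist}(\cdot,A)/r)_+$ has energy at most $D_K(A^r)/r^2$. Lemma 1(b) therefore gives a set $S$, independent of $K$, with

$$A\subseteq S\subseteq A^r,\qquad\phi_K(S)\le7\Big(\frac{D_K(A^r)}{r^2|A|}\Big)^{1/3}.\tag{4}$$

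### 3.3 Splitting a Spread-Out Set

Let $Q$ be the standard Gaussian upper tail. Its hazard rate $\mathsf h=-Q'/Q$ is increasing, and $y\le\mathsf h(y)\le y+1/y$ for $y>0$.

Given an integer $T\ge7$, define $\tau\ge1$ by $Q(\tau)=1/T$. Then $\tau^2\asymp\log T$. Given unit vectors $\theta_u$ in dimension at least two, draw independent standard Gaussian vectors $g_1,\dots,g_T$ and put

$$\psi_l(u)=\min\{1,\ \tau(\langle g_l,\theta_u\rangle-\tau)_+\},\qquad P_l=\{u:\psi_l(u)>0\}.$$

We call $P_l$ a **cap**. It **captures** $u$ if $\psi_l(u)=1$ and $u$ lies in no other cap.

**Lemma 2.** *Let $c_0=e^{-4}$.*

*(a) Each $u$ is captured with probability at least $c_0$.*

*(b) If $|\theta_u-\theta_v|\ge\alpha$, then $u$ and $v$ share a cap with probability at most $e^{-\alpha^2\tau^2/8}$.*

*(c) For real $p\ge1$, $\ \mathbb E|\psi_l(u)-\psi_l(v)|^{2p}\le T^{-1}\big(5p\tau^2|\theta_u-\theta_v|^2\big)^p$.*

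*Proof.* (a) The probability is $TQ(\tau+1/\tau)(1-1/T)^{T-1}$. The upper bound on $\mathsf h$ gives $Q(\tau+1/\tau)\ge e^{-3}Q(\tau)$.

(b) If $u,v\in P_l$, then $\langle g_l,\theta_u+\theta_v\rangle>2\tau$. This variable has variance at most $4-\alpha^2$. The event thus has probability at most $Q(\tau\sqrt{1+\alpha^2/4})\le Q(\tau)e^{-\alpha^2\tau^2/8}$. Sum over $l$.

(c) Join $\theta_u$ to $\theta_v$ by a unit-speed spherical arc $\theta(t)$ of length at most $\frac\pi2|\theta_u-\theta_v|$. At each $t$, the variables $\langle g_l,\theta(t)\rangle$ and $\langle g_l,\theta'(t)\rangle$ are independent standard Gaussians. So the derivative of $\psi_l$ along the arc has $L^{2p}$ norm at most $\tau T^{-1/(2p)}\sqrt{2p}$. Integrate along the arc, using Minkowski's inequality. ∎

The next lemma is the source of the double logarithm. We write $\|Y\|_b=(\mathbb E|Y|^b)^{1/b}$, $\sigma(A)=\sum_{u\in A}\sigma(u)$ and $C_0=24/c_0$.

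**Lemma 3.** *Let $W\subseteq V$ have diameter at most $R>0$. Let $0<\delta\le1$ and $W'=W^{\delta R}$. Suppose that $\sigma:W\to[0,1]$, $s>0$ and an integer $J\ge1$ satisfy*

$$\sigma(W)\ge C_0Js,\qquad\sigma(\{v\in W:|x_v-x_u|\le\delta R\})\le s\quad\text{for all }u\in W.$$

*Then for each $b\ge2$ there are random disjoint nonempty sets $S_1,\dots,S_J\subseteq W'$ such that, for every kernel $K$,*

$$\Big\|\sum_i\phi_K(S_i)\Big\|_b\le C_\delta\,\frac{|W'|^{2/3}}{s}\Big(\frac{\log(2J)\,\log b\cdot D_K(W')}{R^2}\Big)^{1/3}.$$

*Proof.* Rescale distances so that $R=1$. Put $N=|W'|$ and $D=D_K(W')$. Implied constants in this proof may depend on $\delta$.

**Step 1: the dichotomy.** Call $u\in W$ *dense* if at least $N/b^2$ points of $W'$ lie within distance $\delta/20$ of it, and *diffuse* otherwise. One of these two classes, $W_0$, carries at least half of $\sigma(W)$. Decrease $\sigma$ so that it is supported on $W_0$ and has total mass $M=C_0Js/2$.

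Suppose $W_0$ is the dense class. Take a maximal set $Y\subseteq W_0$ with pairwise distances above $\delta/10$. The $\delta/20$-balls around its points are disjoint, so $|Y|\le b^2$. The $\delta/10$-balls cover $W_0$, so $M\le b^2s$ and hence $J\le b^2$.

The Johnson–Lindenstrauss lemma maps $Y$ into $\mathbb R^d$, with $d\lesssim\log b$, multiplying each distance by a factor in $[1/2,1]$. Kirszbraun's theorem (1934) states that a 1-Lipschitz map from a subset of one Euclidean space into another extends to a 1-Lipschitz map on the whole space. Let $G$ be such an extension. If $u,v\in W_0$ are more than $\delta$ apart, comparison with their nearest points in $Y$ gives

$$|G(x_u)-G(x_v)|\ge\tfrac12\cdot\tfrac{4\delta}5-\tfrac\delta5=\tfrac\delta5.$$

If $W_0$ is the diffuse class, let $G$ be the identity.

In both cases, translate $G$ so that $|G(x_u)|\le2$ on $W'$, and define unit vectors

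$$\theta_u=\tfrac14\Big(G(x_u),\sqrt{16-|G(x_u)|^2}\Big),\qquad u\in W'.$$

They satisfy $\frac14|G(x_u)-G(x_v)|\le|\theta_u-\theta_v|\le|x_u-x_v|$.

**Step 2: the caps.** Put $\alpha=\delta/80$. Take the least $T\ge7$ for which $e^{-\alpha^2\tau^2/8}$ is at most $c_0s/(4M)$ and, in the diffuse case, also at most $c_0/(4b^2)$. Then

$$\tau^2\lesssim\log(2J)\ \text{ (dense case)},\qquad\tau^2\lesssim\log(2J)+\log b\ \text{ (diffuse case)}.\tag{5}$$

Draw $T$ caps on $W'$. Call $P_l$ *admissible* if $\sigma(P_l)\le2s$ and, in addition,

- in the dense case, $\max_{l'}|g_{l'}|^2\le C_1\log b$;
- in the diffuse case, $|P_l|\le2N/b^2$.

In the dense case $d+\log T\lesssim\log b$. We can therefore choose $C_1=C_1(\delta)$ so that its additional condition fails with probability at most $c_0/4$.

Fix $u\in W_0$. Suppose a cap containing $u$ has $\sigma$-mass above $2s$. Then the points farther than $\delta$ from $u$ that share a cap with it have mass above $s$. By Lemma 2(b) and Markov's inequality, this has probability at most $c_0/4$. In the diffuse case, repeat the argument with counting measure and radius $\delta/20$. It shows that $u$ lies in a cap of size above $2N/b^2$ with probability at most $c_0/4$.

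Thus each $u\in W_0$ is captured by an admissible cap with probability at least $c_0/2$. Let $\mathcal A$ be the event that the points so captured have mass at least $c_0M/4=3Js$. Their mass never exceeds $M$, so $\Pr[\mathcal A]\ge c_0/4$.

**Step 3: the sets.** Lemma 1(a), applied to $f_{W,\delta}$, gives a set $\Omega$ with

$$W\subseteq\Omega\subseteq W',\qquad\mathrm{cut}_K(\Omega)\lesssim N^{2/3}D^{1/3}.$$

For each admissible cap, apply Lemma 1(a) on the ground set $W'$ to

$$f_l=\big(\psi_l-\max_{l'\ne l}\psi_{l'}\big)_+\ \text{ (dense case)},\qquad f_l=\psi_l\ \text{ (diffuse case)}.$$

This gives a set $A_l\subseteq P_l$ containing every point captured by $P_l$. Put $A_l=\emptyset$ for the other caps.

The pieces $(\Omega\cap A_l)\setminus\bigcup_{l'\ne l}A_{l'}$ are disjoint and have mass at most $2s$ each. On $\mathcal A$ their total mass is at least $3Js$. We can then merge pieces greedily into $J$ disjoint sets $S_i$ of mass in $[s,3s)$. In particular $|S_i|\ge s$.

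Let $K'$ be the restriction of $K$ to $W'$. A pair cut by some $S_i$ is either cut by $\Omega$, or lies in $W'$ and is cut by some $A_l$. Each pair is cut by at most two of the $S_i$. Hence

$$\sum_i\phi_K(S_i)\le\frac2s\Big(\mathrm{cut}_K(\Omega)+\sum_l\mathrm{cut}_{K'}(A_l)\Big).\tag{6}$$

We output these sets conditioned on $\mathcal A$. Conditioning multiplies $L^b$ norms by at most $4/c_0$. It remains to bound the last sum in (6) without conditioning.

**Step 4: the dense case.** The functions $f_l$ have disjoint supports. If any cap is admissible, each $f_l$ is $2\tau\sqrt{C_1\log b}$-Lipschitz, so

$$E_{K'}(f_l)\lesssim\tau^2\log b\cdot D_K(\{f_l>0\}).$$

Lemma 1(a) and Hölder's inequality give the deterministic bound

$$\sum_l\mathrm{cut}_{K'}(A_l)\lesssim N^{2/3}(\tau^2\log b\cdot D)^{1/3}.$$

Together with (5) and (6), this proves the lemma in the dense case.

**Step 5: the diffuse case.** Put $E_l=E_{K'}(\psi_l)$. Let $Z_l=|P_l|^{2/3}E_l^{1/3}$ if $P_l$ is admissible, and $Z_l=0$ otherwise. Then $\mathrm{cut}_{K'}(A_l)\le3Z_l$. Each $Z_l$ depends only on $g_l$, so the $Z_l$ are independent.

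By Lemma 2(c) and Minkowski's inequality, $\sum_l\mathbb EE_l^p\le(5p\tau^2D)^p$ for all $p\ge1$. Also $\sum_l\mathbb E|P_l|=N$. Write $Z=\sum_lZ_l$ and $Z_*=N^{2/3}(5\tau^2D)^{1/3}$. Hölder's inequality and admissibility give, respectively,

$$\mathbb EZ\le Z_*,\qquad\sum_l\mathbb EZ_l^{3b}\le\Big(\frac{2N}{b^2}\Big)^{2b}(5b\tau^2D)^b\le\Big(\frac{2Z_*}{b}\Big)^{3b}.$$

We finish with the argument behind the inequality of Rosenthal (1970). Let $p=3b$. For $y,z\ge0$ we have $y+z\le\max\{py,\frac p{p-1}z\}$, so $(y+z)^{p-1}\le(py)^{p-1}+ez^{p-1}$. Taking $y=Z_l$ and $z=Z-Z_l$, and using independence,

$$\mathbb EZ^p=\sum_l\mathbb E[Z_lZ^{p-1}]\le p^{p-1}\sum_l\mathbb EZ_l^p+e\,\mathbb EZ\cdot\mathbb EZ^{p-1}.$$

One of the two terms on the right is at least half of the left side. Therefore

$$\|Z\|_b\le\|Z\|_p\le\max\Big\{p\Big(\sum_l\mathbb EZ_l^p\Big)^{1/p},\ 2e\,\mathbb EZ\Big\}\le6Z_*.$$

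Since $\log(2J)+\log b\lesssim\log(2J)\log b$, the lemma follows from (5) and (6). ∎

### 3.4 The Rounding Algorithm

Lemma 3 loses a constant factor in the number of clusters. To reach exactly $k$, we first set aside the tight groups of points. What they leave unexplained is spread thinly enough to absorb that loss.

Fix the absolute constants $\rho$ and $\beta=6000\rho^2$ by the equation $48C_0\beta=1$. In particular $\rho<1/30$. For $x_z\ne0$, let

$$B(z,t)=\{u:|x_u-x_z|\le t|x_z|\}.$$

If $t\le1/2$, every point of this ball has component at least $|x_z|/2$ in the direction of $x_z$. Since $\sum_ux_ux_u^\top\preceq I$,

$$|B(z,t)|\,|x_z|^2\le4.\tag{7}$$

Call $z$ **heavy** if $x_z\neq0$ and $|B(z,\rho)|\,|x_z|^2\ge\rho^2$.

> **Algorithm 1: ViewRound.** Input: $X\in\mathcal F_k$ and $b\ge2$.
>
> 1. Choose a maximal family of heavy points $z_1,\dots,z_r$ with $|x_{z_i}-x_{z_j}|>10\rho(|x_{z_i}|+|x_{z_j}|)$ for $i\ne j$.
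> 2. Grow a *core* around each $z_i$ by (4). If $r\ge k$, keep $k$ cores and go to step 5.
> 3. Put $q=k-r$. If the balls $B(z_i,3\rho)$ have total scatter at least $q/2$, take the $q$ balls of largest scatter and replace the core of each by two sets.
> 4. Otherwise, extract $q$ further sets from the dyadic shells of the points outside these balls.
> 5. Add all unassigned points to the largest of the $k$ sets.

The proof below specifies steps 2–4.

*Proof of Theorem 1.* Put $D=D_K(V)$. We construct random disjoint nonempty sets $S_1,\dots,S_k$, without reference to $K$, such that

$$\Big\|\sum_i\phi_K(S_i)\Big\|_b\lesssim k^{2/3}(\Gamma D)^{1/3}.\tag{8}$$

This suffices. The set enlarged in step 5 is the largest, and its cut is at most the sum of the other cuts. So step 5 at most doubles the sum of conductances. It follows that $\|\varepsilon_K(\pi)\|_b\lesssim(\Gamma\varepsilon_K(X))^{1/3}$, and Markov's inequality for the $b$-th moment gives the theorem.

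**Cores.** Put $a_i=|x_{z_i}|$ and $D_i=D_K(B(z_i,10\rho))$. These balls are disjoint, so $\sum_iD_i\le D$. Apply (4) to $B(z_i,\rho)$ with radius $\rho a_i$. Since $z_i$ is heavy, this gives a core inside $B(z_i,2\rho)$ of conductance $\lesssim D_i^{1/3}$. By Hölder's inequality, any $k$ or fewer cores contribute $\lesssim k^{2/3}D^{1/3}$. This proves (8) when $r\ge k$.

Assume now that $q=k-r\ge1$. Let $B_i=B(z_i,3\rho)$ have mean $c_i$ and **scatter**

$$\eta_i=\sum_{u\in B_i}|x_u-c_i|^2.$$

By (7), $\eta_i\le36\rho^2\le1/4$. Let $\sigma(u)$ be the squared distance from $x_u$ to the span of $c_1,\dots,c_r$. This span has dimension at most $r$, and $\sum_ux_ux_u^\top\preceq I$ has trace $k$. Hence $\sigma(V)\ge q$. Also $\sigma(B_i)\le\eta_i$.

With $U=V\setminus\bigcup_iB_i$, we conclude that $\sum_i\eta_i\ge q/2$ or $\sigma(U)\ge q/2$.

**Case 1: $\sum_i\eta_i\ge q/2$.** Since $\eta_i\le1/4$, we have $r\ge2q$, and the $q$ largest scatters are each at least $q/(4k)$. For each of these $q$ indices we find two disjoint nonempty sets $S,S'\subseteq B(z_i,6\rho)$ with

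$$\|\phi_K(S)+\phi_K(S')\|_b\lesssim(\Gamma D_i/\eta_i)^{1/3}.\tag{9}$$

Their total contribution is then $\lesssim(k/q)^{1/3}q^{2/3}(\Gamma D)^{1/3}\le k^{2/3}(\Gamma D)^{1/3}$. Together with the other $r-q$ cores, they give (8).

Fix such an index, and write $N=|B_i|$ and $\eta=\eta_i$. The diameter of $B_i$ is at most $6\rho a_i$, which is at most $N^{-1/2}$ by (7).

One way to obtain (9) is to find $A,A'\subseteq B_i$ at distance at least $t$, with

$$t^2\min\{|A|,|A'|\}\gtrsim\eta/\log k,\tag{10}$$

and to apply (4) to both with radius $t/2$.

Let $R$ be the least radius such that a closed ball centred at some $z\in B_i$ contains at least $N/2$ points of $B_i$. Let $W$ be the set of these points. Define $h(u)=(|x_u-x_z|-R)_+$ on $B_i$. Then $\eta\le2NR^2+2\sum_uh(u)^2$, so one of the following holds.

*(i) $\sum_uh(u)^2\ge\eta/4$.* Let $w=\max_{t>0}t^2|\{h\ge t\}|$. Split the integral

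$$\sum_uh(u)^2=\int_0^{N^{-1/2}}2t\,|\{h\ge t\}|\,dt$$

at $t=\sqrt{\eta/(8N)}$. This gives $\eta/4\le\eta/8+w\log(8/\eta)$, where $8/\eta\le32k$. At the maximizing $t$, the sets $W$ and $\{h\ge t\}$ are at distance at least $t$, and $W$ is at least as large. They satisfy (10).

*(ii) $NR^2\ge\eta/4$.* Put $s=N/(4C_0)$. Suppose first that some $u\in W$ has more than $s$ points of $W$ within distance $R/2$. By minimality of $R$, more than $N/2$ points of $B_i$ are at distance at least $R$ from $u$. These two sets satisfy (10) with $t=R/2$.

Otherwise, apply Lemma 3 to $W$ with unit weights, diameter bound $2R$, $\delta=1/4$ and $J=2$. Here $W'\subseteq B(z_i,6\rho)$, so $|W'|\le4/a_i^2\le4N/\rho^2$. The resulting bound is $\lesssim(\log b\cdot D_i/(NR^2))^{1/3}$, which gives (9).

**Case 2: $\sigma(U)\ge q/2$.** We keep all $r$ cores and find $q$ more sets. We first show that

$$\sigma(B(z,\rho))\le\beta\qquad\text{whenever }a:=|x_z|>0.\tag{11}$$

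If $z$ is not heavy, then $\sigma(u)\le|x_u|^2\le4a^2$ on the ball, whose mass is therefore at most $4\rho^2$. If $z$ is heavy, maximality gives an $i$ with $|x_z-x_{z_i}|\le10\rho(a+a_i)$. Then $a_i\le2a$, and each $u\in B(z,\rho)$ satisfies

$$|x_u-c_i|\le\rho a+30\rho a+6\rho a=37\rho a.$$

By (7), the mass is at most $4\cdot37^2\rho^2\le\beta$. This proves (11).

For $j\in\mathbb Z$, define the shell $U_j=\{u\in U:2^j\le|x_u|<2^{j+1}\}$. Let $U_j'$ be its open neighbourhood of radius $\rho2^{j-1}$. The sets $U'_j$ with $j$ of one parity are disjoint.

They also avoid the cores. To see this, let $v\in U$ and $t=|x_v-x_{z_i}|>3\rho a_i$. Then $|x_v|\le a_i+t\le2t/(3\rho)$. The distance from $v$ to $B(z_i,2\rho)$ exceeds $t/3\ge\rho|x_v|/2$.

Discard the shells with $4^{j+1}\le q/(4n)$. They have total $\sigma$-mass at most $q/4$. Since $|x_u|^2\le\mu k/n$, at most $L=1+\log_4(16\mu k)$ nonempty shells remain. Keep a parity class of total mass at least $q/8$. Put $M_j=\sigma(U_j)$, and call a kept shell *thin* if $M_j<1/32$ and *thick* otherwise.

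*(i) The thin shells carry mass at least $q/16$.* There are more than $q$ of them, and the $q$ heaviest each have $M_j\ge q/(32L)$. Apply (4) to each of these with radius $\rho2^{j-1}$. Since $4^{j+1}|U_j|\ge M_j$, the resulting set has conductance $\lesssim(L\,D_K(U_j')/q)^{1/3}$. The sum over the $q$ sets is

$$\lesssim(qLD)^{1/3}\le k^{2/3}(LD/k)^{1/3}.$$

As $L/k\lesssim\Gamma$, this gives (8).

*(ii) The thick shells carry mass at least $q/16$.* Apply Lemma 3 to each thick shell, with weights $\sigma/4^{j+1}$ and

$$R=2^{j+2},\qquad\delta=\rho/8,\qquad s=\beta/4^{j+1},\qquad J=\lceil16M_j\rceil\le48M_j.$$

Its hypotheses follow from (11) and $48C_0\beta=1$. We obtain at least $q$ sets in total and keep $q$ of them. Since $J\le48k$, the $L^b$ norm of the sum of their conductances is

$$\lesssim\sum_j\big(4^j|U_j'|\big)^{2/3}\big(\Gamma D_K(U_j')\big)^{1/3}.$$

Points of $U_j'$ have norm at least $2^{j-1}$, so $\sum_j4^j|U_j'|\le4k$. Hölder's inequality gives (8). ∎

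### 3.5 Computational Complexity and Discussion

Each call to Lemma 3 draws $(kb)^{O(1)}$ Gaussian vectors, and needs $O(1)$ restarts in expectation to reach $\mathcal A$. The map $G$ is needed on at most $n$ points. It can be extended one point at a time, by finding a point in an intersection of balls. All other steps are linear algebra, sorting and greedy selection. If real arithmetic and convex subproblems are treated as exact, the expected running time is polynomial in $n$ and $b$. The exponent is large, and we have not tried to reduce it.

Three limits of the guarantee should be kept in mind.

1. It concerns ViewRound, and says nothing about running $k$-means on the rows of $H$.
2. A $\mu$-balanced input need not give a $\mu$-balanced output.
3. Nonnegativity cannot be dropped. Let $k=2$, and let $K$ be the projection onto the span of $\mathbf 1$ and a vector taking three distinct values. Then $\Lambda=0<\Phi$.

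## 4 The Tightness Analysis

We now examine each ingredient of Theorem 2.

**Theorem 3.** *There are absolute constants $c,C,\zeta_0>0$ such that the following hold for every $k\ge2$, with positive semidefinite kernels.*

*(a) For every integer $d\ge k$ and every $0<\zeta\le\zeta_0$, there is an instance with*

$$\Phi\ge c\zeta,\qquad\Lambda_1\le\frac{C\zeta^3}{d\log k},\qquad\ell(m)\le Cd\big(\ell(k)+\log(1/\zeta)\big).$$

*(b) For every integer $M\ge k$, there is an instance with $n=2^{M+1}-2$, $m\le M^k$, $\Phi\ge1/96$ and $\Lambda\le k/(4M)$.*

In part (a), take $\zeta=\zeta_0$ and repeat kernels as needed. For every $m$ with $\ell(m)$ at least a large constant times $k\,\ell(k)$, we obtain with Theorem 2

$$\frac{\ell(m)\log k}{\ell(k)}\ \lesssim\ \sup\frac{\Phi^3}{\Lambda_1}\ \lesssim\ \ell(m)\log k.$$

The supremum is over all $n$ and all families of $m$ kernels with $\Lambda_1>0$. For fixed $k$, it is therefore $\Theta(\log\log m)$.

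Taking $d=k$ fixed and $\zeta\to0$ shows that the exponent $1/3$ cannot be increased. Part (b) has $\Phi^3/\Lambda\gtrsim(\log n)/k$, while $\ell(m)\le\log(2+k\log M)$. So the second term in Theorem 2 is needed as well.

*Proof of (a).* We build a kernel that defeats each partition, and then show that few of these kernels are needed.

**Isoperimetry.** The Gaussian isoperimetric inequality (Borell, 1975) states that the $s$-neighbourhood of a set of Gaussian measure $Q(y)$ has measure at least $Q(y-s)$. The uniform measure on the torus $\mathbb R^d/\mathbb Z^d$ is a 1-Lipschitz image of the Gaussian measure, so the same holds there.

Put $a=\min\{1/2,2/k\}$. If $Q(y)\le a$, then $y\ge0$ and $\mathsf h(y-1)\gtrsim1+y\gtrsim\sqrt{\log k}$. Hence there is an absolute $c_2>0$ such that

$$Q(y-s)\ge\big(1+c_2s\sqrt{\log k}\big)Q(y)\qquad\text{for }0<s\le1.$$

Take $s=\zeta/(c_2\sqrt{\log k})$, with $\zeta_0\le1/2$ small enough that $s\le1$. Let $V$ be the grid of spacing $1/N$ in the torus, where $N\ge\max\{3,\sqrt d/s\}$. Thus $n=N^d$. Distances now refer to the torus.

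For $A\subseteq V$, let $A^+$ be the set of grid points within distance $2s$ of $A$. Replacing grid points by their cells gives

$$|A^+|\ge(1+\zeta)|A|\qquad\text{whenever }|A|\le an.\tag{12}$$

**The relaxed solution.** Let

$$X_{uv}=\frac k{dn}\sum_{j=1}^d\cos2\pi(u_j-v_j).$$

This is $k/(2d)$ times a projection of rank $2d$. So $X\in\mathcal F_k$, and $X$ is 1-balanced. Also $|x_u-x_v|^2\le\frac{4\pi^2k}{dn}\mathrm{dist}(u,v)^2$. Put

$$\lambda=\zeta s^2/d\asymp\frac{\zeta^3}{d\log k}.$$

**A kernel against each partition.** Fix a partition $\pi$. At least $k/2$ of its clusters have size at most $an$; call them small. Let $y_u=1/|S_i|$ if $u$ lies in a small cluster $S_i$, and $y_u=0$ otherwise.

Join $u$ and $v$ if they lie in different clusters, are within distance $4s$, and have $y_u+y_v>0$. Give this edge the profit $y_u+y_v$, which is at least $k/(2n)$. By linear programming duality, the largest profit of a fractional matching equals the minimum of $\sum_uz_u$ over all $z\ge0$ with $z_u+z_v\ge y_u+y_v$ on every edge.

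Given such a $z$, put $A_i=\{u\in S_i:z_u<y_u/2\}$ for each small cluster. No edge joins two of these sets, so the sets $A_i^+$ are disjoint. Every point $v$ of $A_i^+\setminus A_i$ or of $S_i\setminus A_i$ has $z_v\ge1/(2|S_i|)$. Using (12), and summing over small clusters,

$$\sum_uz_u\ge\frac\zeta2\sum_i\frac{|A_i|}{|S_i|},\qquad\sum_uz_u\ge\frac12\sum_i\Big(1-\frac{|A_i|}{|S_i|}\Big).$$

Adding the two gives $\sum_uz_u\ge\zeta k/8$.

After scaling down, there is a fractional matching of profit exactly $\zeta k/8$. Its total weight is at most $\zeta n/4$. Let $K_\pi$ have half these weights off the diagonal, and fill the diagonal. This kernel is diagonally dominant, hence positive semidefinite, and

$$\varepsilon_{K_\pi}(\pi)\ge\frac\zeta{16},\qquad\varepsilon_{K_\pi}(X)\le\frac1k\cdot\frac{\zeta n}8\cdot\frac{4\pi^2k}{dn}(4s)^2\lesssim\lambda.$$

**Few kernels suffice.** Let $K_0=\exp(-\lambda N^2\mathcal L/4)$, where $\mathcal L$ is the nearest-neighbour Laplacian of the grid. This is a positive semidefinite kernel. At the integer frequency $\xi\in(-N/2,N/2]^d$, its eigenvalue lies between $e^{-\pi^2\lambda|\xi|^2}$ and $e^{-4\lambda|\xi|^2}$. In particular $\varepsilon_{K_0}(X)\lesssim\lambda$.

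Let $\mathcal V$ be the span of its eigenvectors with eigenvalue above $1/2$. Put $t=1/(s\sqrt\zeta)\ge1$. The frequencies in $\mathcal V$ satisfy $|\xi|^2\le dt^2$, and hence $\|\xi\|_1\le dt$. Therefore

$$\dim\mathcal V\le e^d\Big(\sum_{j\in\mathbb Z}e^{-|j|/t}\Big)^d\le(9t)^d.$$

For a labelled partition, let $H_\pi$ be the matrix with columns $\mathbf 1_{S_i}/\sqrt{k|S_i|}$. It has Frobenius norm one. For a positive semidefinite kernel $K$, the quantity

$$\sqrt{\varepsilon_K(\pi)}=\|(I-K)^{1/2}H_\pi\|_F$$

is 1-Lipschitz in $H_\pi$.

Put $r=\sqrt\zeta/8$, and call $\pi$ *smooth* if $\varepsilon_{K_0}(\pi)\le r^2/32$. In that case $H_\pi$ is within distance $r/4$ of $\mathcal V^k$. Take a maximal family $\mathcal N$ of smooth partitions whose matrices are more than $r$ apart. Their projections onto $\mathcal V^k$ lie in the unit ball and are more than $r/2$ apart. Comparing volumes gives

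$$|\mathcal N|\le(1+4/r)^{k(9t)^d}.$$

The instance consists of $K_0$ and the kernels $K_{\pi'}$ for $\pi'\in\mathcal N$. It has $\Lambda_1\lesssim\lambda$. Since $d\ge k$, the last display gives the stated bound on $\ell(m)$.

A partition that is not smooth has deficit above $r^2/32$ under $K_0$. A smooth partition $\pi$ is within $r$ of some $\pi'\in\mathcal N$, so

$$\sqrt{\varepsilon_{K_{\pi'}}(\pi)}\ge\sqrt\zeta/4-r=r.$$

Hence $\Phi\ge r^2/32=\zeta/2048$. ∎

*Proof of (b).* Let $V$ consist of layers $V_1,\dots,V_M$ with $|V_j|=2^j$. For each $I\subseteq\{1,\dots,M-1\}$ with $|I|\le k$, define a kernel $K_I$ as follows. Distinct points of $V_j$ have affinity $1/(6|V_j|)$. For $j\in I$, each point of $V_j$ has affinity $1/(6|V_{j+1}|)$ with each point of $V_{j+1}$. All other off-diagonal entries are zero. The off-diagonal row sums are at most $1/2$, so $K_I$ is positive semidefinite. There are at most $M^k$ such kernels.

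The matrix $X=\frac kM\sum_j\mathbf 1_{V_j}\mathbf 1_{V_j}^\top/|V_j|$ lies in $\mathcal F_k$, and

$$\varepsilon_{K_I}(X)=\frac1M\sum_j\phi_{K_I}(V_j)=\frac{|I|}{4M}\le\frac k{4M}.$$

In any partition, at least $k-1$ clusters contain at most half of $V_M$. For such a cluster $S$, let $j<M$ be the last layer of which it contains more than half, with $j=0$ if there is none. The affinities inside later layers contribute at least $|S\cap\bigcup_{i>j}V_i|/12$ to its cut. If $j\in I$, those between $V_j$ and $V_{j+1}$ contribute at least

$$\frac{|V_j|}{24}\ge\frac1{48}\Big|S\cap\bigcup_{i\le j}V_i\Big|.$$

Let $I$ consist of the nonzero indices $j$ of these clusters. Each of the clusters then has conductance at least $1/48$ under $K_I$. So $\Phi\ge(k-1)/(48k)\ge1/96$. ∎

## 5 Conclusion

For doubly stochastic kernels and linear weights, a small min-max alignment deficit certifies one $k$-partition that is good in every view. The number of kernels enters only through $\log\log m$. The sample size enters only through $(\log n)/k$, and not at all for balanced relaxations. Because the rounding does not read the kernels, its guarantee also covers any further doubly stochastic kernel with which the relaxed solution is well aligned.

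Several questions remain. A factor $\log\log k$ separates our upper and lower bounds, and we have not determined the best bound when $m$ is small relative to $k$ or $1/\Lambda$. It would also be useful to know whether ordinary $k$-means rounding has a comparable guarantee.
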